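# NP-Hardness of Identifying an ARX System under an $n^{-1+\varepsilon}$ Fraction of Gross Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the identification of a linear dynamic system with $n$ parameters from $N$ equations, some of which carry arbitrarily large errors. A long generic record determines the parameters even when almost half of the equations are wrong, whereas a weighted $\ell_1$ estimator is guaranteed to correct only about $N/n$ errors. We show that no efficient estimator can do substantially better unless NP = RP. For every $\varepsilon>0$, identifying a single-input single-output ARX system under $N/n^{1-\varepsilon}$ gross errors is NP-hard under randomized reductions. This holds for any polynomial record length $N\ge4n$, and even if any $(1+\varepsilon)n$ regressors span the parameter space. With two inputs it holds for regressors in general position. The exponent is optimal.

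## 1 Introduction

### 1.1 Problem and motivations

Consider a single-input single-output (SISO) autoregressive system with exogenous input (ARX),

$$y_t=x_t^\top\theta^o+f_t,\qquad t=1,\dots,N,\tag{1}$$

$$x_t=[\,y_{t-1}\ \cdots\ y_{t-n_a}\ \ u_{t-1}\ \cdots\ u_{t-n_b}\,]^\top .\tag{2}$$

The orders $n_a,n_b\ge0$ and the signals $u,y$, including their initial values, are known exactly. The unknowns are $\theta^o\in\mathbb R^n$, where $n=n_a+n_b$, and the sequence $f$, which has few nonzero entries of arbitrary size.

Let $X=[x_1\ \cdots\ x_N]$. Its *genericity index* $\nu_n(X)$ is the least $\nu$ such that any $\nu$ columns span $\mathbb R^n$. Bako [5] showed that if

$$\|f\|_0\le\frac{N-\nu_n(X)}2,\tag{3}$$

then $\theta^o$ is the only vector that violates the fewest equations. Finding it is a combinatorial problem, and Bako and Ohlsson [6] analyse the convex substitute

$$\min_\theta\ \sum_{t=1}^N|y_t-x_t^\top\theta|.\tag{4}$$

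Their guarantees depend on metric properties of $X$ and can lie far below (3). They report that dynamic data fare worse than static data, and that reweighting helps.

We ask how much of this gap any efficient estimator can close. For dynamic data there is some reason for hope. The matrix $X$ has only $O(N)$ distinct entries, and shift structure is what allows Reed–Solomon codes to be decoded up to half their distance.

**Identification from faulty data.** In (1) the errors are process faults, which propagate through the dynamics. If the past values of $y$ are read as a second input, the same equations describe a two-input finite impulse response (FIR) system with sensor faults. Our result covers both situations. Favourable inputs do exist: for FIR systems of fixed order with Gaussian input, (4) corrects a positive fraction of errors [22].

**Connection to robust regression and coding.** On generic data, random sampling [8, 11] corrects a fraction of order $(\log n)/n$ in polynomial time. Hardt and Moitra [14] correct any fraction below $1/(n+1)$ deterministically under a general position assumption. Their lower bound for subspace recovery assumes the small set expansion conjecture and uses points that are not in general position.

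Minimizing the number of violated equations is hard to approximate [2, 3], and so is finding the sparsest vector of a real subspace [9]. Much stronger factors for codes and lattices appeared in 2026; see [13, 18, 23]. These works concern approximation for unstructured matrices. In identification, NP-hardness is known for switching regression [17] and for a maximum-score FIR estimator [24], without a uniqueness condition such as (3).

A hard static problem cannot simply be written into selected regressors of a dynamic record. All the intermediate shifts are regressors too, and correct outputs must be supplied for almost all of them without knowing $\theta^o$.

**Contributions of this paper.** We prove that $N/n^{1-\varepsilon}$ errors make SISO ARX identification NP-hard, although (3) then holds with a margin of order $n^{1-\varepsilon}$. After a normalization of the data, the simplest bound of [6] already guarantees the correction of order $N/n$ errors. That guarantee is therefore optimal up to a factor $n^\varepsilon$ among all polynomial-time estimators.

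Several tools come from earlier work:

- Sparse signed combinations of assignments were used by Dinur, Kindler, Raz and Safra [10], and tables of polynomial values also appear in [18].
- Lemma 5 is the expansion argument of Kalev and Ta-Shma [16].
- Lemmas 7 and 9 adapt ideas from low-degree and tensor code testing [7, 19], and the construction has two stages, as in proof composition [4].

The main additional steps are the conversion of bits into time delays, the compression of many channels into two signals, and the design of a sparse excitation.

**Outline of this paper.** Section 2 states the upper and lower bounds. Section 3 encodes satisfiability in a multichannel linear system. Section 4 turns that system into a SISO record. Section 5 treats two inputs, and Section 6 concludes.

### 1.2 Notations

*Polynomials.* $\mathcal P_m$ is the space of real polynomials in $z$ of degree less than $m$, identified with their coefficient vectors. The symbol $\|\cdot\|_0$ counts nonzero coefficients. We write $(g*c)_t=\sum_jg_jc_{t-j}$.

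*Measures.* A measure on a set is a real function of finite support, and the points of the support are its *atoms*. Its image under a map $\pi$ is $(\pi\mu)(\omega')=\sum_{\pi\omega=\omega'}\mu(\omega)$. Coefficients may be negative, so atoms may cancel.

*Generic choices.* A property holds *generically* if it follows from the nonvanishing of at most exponentially many nonzero polynomials of polynomial degree. Independent random integers with polynomially many bits then satisfy it with probability at least $0.99$ [20].

## 2 Exact recovery and its computational limit

### 2.1 What nonsmooth optimization achieves

Let $r(X)=\max_tx_t^\top(XX^\top)^{-1}x_t$ be the largest leverage. By [6, Theorem 11], $\theta^o$ is the unique solution of (4) whenever $\|f\|_0<1/(2r(X))$. Leverages can be equalized by rescaling the equations [12, 14]. The next statement is thus essentially known, and we include a proof for completeness.

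**Proposition 1 (Recovery by weighted $\ell_1$ minimization).** *Let $X$ be rational of rank $n$, and put $d=N-\nu_n(X)+1$. One can compute in polynomial time positive weights for which the weighted version of (4) returns $\theta^o$ whenever $\|f\|_0<d/(4n)$.*

**Proof.** Scale $X$ to be an integer matrix. As long as some column has leverage above $2n/d$, halve its weight. Each step multiplies the determinant of the weighted Gram matrix by at most $e^{-3n/(2d)}$.

After $j$ steps the $\nu_n(X)$ largest weights are at least $2^{-j/d}$. Their columns contain a basis, so the determinant is at least $4^{-nj/d}$. Since $3/2-\ln4>1/9$, the procedure stops within $9(d/n)\ln\det(XX^\top)$ steps. All leverages are then at most $2n/d$. ∎

### 2.2 The main result

**Theorem 2 (Hardness of ARX identification).** *Fix $0<\varepsilon<1$ and a function $N(n)\ge4n$ that is polynomially bounded and computable in time polynomial in $n$. Suppose that a randomized polynomial-time algorithm receives the orders and a rational record of (1)–(2) of length $N=N(n)$. Suppose that, for all large $n$, it returns $\theta^o$ with probability at least $1/2$ whenever*

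$$\nu_n(X)\le(1+\varepsilon)n\qquad\text{and}\qquad\|f\|_0\le\frac N{n^{1-\varepsilon}}.\tag{5}$$

*Then* NP = RP.

For the records in this theorem, the situation is as follows.

- Up to $N/(8n)$ errors can be corrected in polynomial time, by Proposition 1.
- Correcting $N/n^{1-\varepsilon}$ errors is NP-hard.
- The parameter vector remains unique up to $(N-2n)/2$ errors, by (3).

## 3 A hard family of multichannel systems

Fix a 3-CNF formula with $v$ variables, and put

$$\lambda=\lceil\log_2v\rceil,\qquad\ell=\lceil\log v/\log\lambda\rceil,\qquad\text{so that } v\le\lambda^\ell\le v\lambda .$$

Let $C\ge2$ be an absolute integer constant, fixed in Lemma 9. Let $A>C+3$ be an integer constant, chosen at the end in terms of $\varepsilon$. Set

$$U=\lambda^C,\qquad K=v^{A-C-3},\qquad Q=v^{A+C+3}.$$

We assume that $v$ is large in terms of all constants. Exponents written $O(1)$ never depend on $A$, while running times may.

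**Theorem 3 (Multichannel encoding).** *One can compute in polynomial time an integer polynomial matrix $R(z)$ with $b=v^{O(1)}$ columns and the following property. If the formula has exactly one satisfying assignment, there is a vector $w^\star$ with $Rw^\star=0$ such that:*

- **S1.** *$w_1^\star=1$, and every entry of $w^\star$ is either $0$ or $z^\tau$ with $0\le\tau<Q$.*
- **S2.** *The assignment can be read from $w^\star$ in polynomial time.*
- **S3.** *Every vector $w$ of real Laurent polynomials with $Rw=0$ and $\|w\|_0\le K$ equals $a(z)w^\star$ for some Laurent polynomial $a$.*

The rest of this section proves Theorem 3.

### 3.1 Lossless maps

**Definition 4.** A finite family of maps $(\pi_s)$ on a set is *$(K,\delta)$-lossless* if $\mathbb E_s|\pi_sE|\ge(1-\delta)|E|$ for every subset $E$ with $|E|\le K$, where $s$ is uniform.

We use three elementary facts.

- The losses $\delta$ add under composition with independent indices.
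- At most $2(|E|-|\pi E|)$ elements of $E$ share their image with another element.
- Consequently, if $\delta<1/2$, a measure with at most $K$ atoms is zero as soon as all its images $\pi_s\mu$ are zero.

**Lemma 5 (Separation of polynomials, after [16]).** *Let $q$ be prime. Let $E$ be a set of polynomials in $S$ of degree less than $D\le q$, over a field containing $\mathbb F_q$. Let $e,L$ be positive integers with $e^{L+1}>q|E|$. Then there are sets $B(\phi)\subset\mathbb F_q$ of size at most $(L+1)eD$ such that*

$$\phi\not\equiv\psi\pmod{(S-s)^L}$$

*for all distinct $\phi,\psi\in E$ and all $s\in\mathbb F_q\setminus(B(\phi)\cup B(\psi))$.*

**Proof.** We may assume $(L+1)eD<q$. For a polynomial $P(S,Y_0,\dots,Y_{L-1})$, write $P[\phi]=P(S,\phi,\phi',\dots,\phi^{(L-1)})$. By counting unknowns, there is a nonzero $P_0$ with individual degrees less than $e$ such that $P_0[\phi]$ vanishes on $\mathbb F_q$ for all $\phi\in E$. As $\deg P_0[\phi]<(L+1)eD$, we get $P_0[\phi]=0$.

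Let $P_{i+1}$ be the derivative of $P_i$ with respect to the highest variable $Y_j$ occurring in $P_i$. Since $e<q$, this sequence ends with a nonzero polynomial in $S$ alone. Let $i(\phi)$ be the least $i$ with $P_{i+1}[\phi]\ne0$, and let $B(\phi)$ be the set of zeros of that polynomial in $\mathbb F_q$.

Suppose that the congruence holds at some $s\notin B(\phi)\cup B(\psi)$. Then $P_i[\phi](s)=P_i[\psi](s)$ for all $i$, so $i(\phi)=i(\psi)=:i$. Let $Y_j$ be the highest variable of $P_i$, and let $o$ be the order of $\phi-\psi$ at $s$. We have $j<L\le o<q$. Taylor expansion gives

$$0=P_i[\phi]-P_i[\psi]\equiv P_{i+1}[\psi]\,(\phi-\psi)^{(j)}\pmod{(S-s)^{o-j+1}}.$$

The right side has order exactly $o-j$ at $s$, a contradiction. ∎

The next lemma stores many bits in a single time delay, with almost no loss on sets of size $K$.

**Lemma 6 (Lossless delays).** *One can compute a prime $p\le2\lambda^A$ and integers $0\le\gamma_{i,s}<Q/U$, for $1\le i\le U$ and $s\in\mathbb F_p$, with the following property. For all $I_0\subset I\subset\{1,\dots,U\}$, the maps*

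$$\pi_s(\tau,\xi)=\Big(\tau+\sum_{i\in I_0}\gamma_{i,s}\xi_i,\ \ \xi_{I\setminus I_0}\Big)\tag{6}$$

*on $\mathbb Z\times\{0,1\}^I$ are $(K,1/200)$-lossless.*

**Proof.** Take a prime $p\in[\lambda^A,2\lambda^A]$ and put $\Gamma=400\ell Up$. Reduce $S^{\ell+i}$ modulo $(S-s)^\ell$ in $\mathbb F_p[S]$. Let $\gamma_{i,s}$ be the integer whose base-$\Gamma$ digits are the coefficients of the remainder, taken in $\{0,\dots,p-1\}$. Then $\gamma_{i,s}<\Gamma^\ell\le Q/U$.

Let $|E|\le K$. A translation of $\tau$ does not change $|\pi_sE|$, and a random translation makes the $\ell$ lowest digits $\tau_j$ of each element uniform. We may therefore assume that, for all but a fraction $1/400$ of $E$, these digits are less than $\Gamma-Up$. For such elements the addition in (6) produces no carries. Associate with each of them

$$\phi=\sum_{j<\ell}\tau_jS^j+\sum_{i\in I_0}\xi_iS^{\ell+i}\in\mathbb F_p[S].$$

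If two of these elements collide under $\pi_s$, they differ in a bit of $I_0$. Their polynomials are then distinct but congruent modulo $(S-s)^\ell$.

Apply Lemma 5 with $q=p$, $L=\ell$, $D=\ell+U+1$ and $e=\lambda^{A-C-2}$. We have $e^{\ell+1}>pK$ and $(\ell+1)eD\le p/400$. The elements with $s\notin B(\phi)$ have distinct images, so the total loss is at most $1/200$. ∎

### 3.2 Gluing sparse measures

Let $\mathcal S_1,\dots,\mathcal S_\kappa$, with $\kappa\ge3$, be disjoint classes of indices of equal size. A set of indices is *transversal* if it meets each class at most once. Suppose we have a set $\Omega_\sigma$ for each transversal $\sigma$, and commuting maps $\pi_s:\Omega_\sigma\to\Omega_{\sigma\cup\{s\}}$.

A family of points $\omega_s\in\Omega_{\{s\}}$ is *compatible* if $\pi_{s'}\omega_s=\pi_s\omega_{s'}$ for all transversal pairs. The same definition applies to measures.

**Lemma 7 (Gluing).** *Let $1\le H\le|\mathcal S_1|$ and $\delta\le1/(25(H+1)^3)$. Assume:*

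- **(E)** *On each $\Omega_\sigma$, the maps of any class disjoint from $\sigma$ are $(K',\delta)$-lossless.*
- **(G)** *If $\mathcal T\subset\mathcal S_1\cup\mathcal S_2\cup\mathcal S_3$ has at least $H$ indices in each of these three classes, every compatible family of points indexed by $\mathcal T$ equals $(\pi_s\omega)$ for exactly one $\omega\in\Omega_\emptyset$.*

*Then every compatible family of measures with $\sum_s\|\mu_s\|_0\le K'$ equals $(\pi_s\mu)$ for some measure $\mu$ with $\|\mu\|_0\le\sum_s\|\mu_s\|_0$.*

**Proof.** First consider only the first three classes, and suppose their measures are not all zero. We find a point mass whose subtraction lowers the total number of atoms.

*Sheets.* Fix $\mathcal T$ as in (G). An atom of $\mu_s$, $s\in\mathcal T$, is *bad* if it collides with another atom of $\mu_s$ under $\pi_{s'}\pi_{s''}$ for some transversal triple $\{s,s',s''\}\subset\mathcal T$. Otherwise it is *good*, and then it has no collision under $\pi_{s'}$ either.

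Since $\pi_{s'}\mu_s=\pi_s\mu_{s'}$, a good atom of $\mu_s$ has a compatible atom in $\mu_{s'}$, which we call a *partner*. Distinct good atoms have distinct partners. A good partner is unique and has the same coefficient.

Compatibility is transitive on good atoms in a transversal triple. Indeed, let $\omega_s$ be compatible with $\omega_{s'}$ and $\omega_{s''}$, and let $\tilde\omega$ be a partner of $\omega_{s'}$ in $\mu_{s''}$. Then $\tilde\omega$ and $\omega_{s''}$ have the same image under $\pi_s\pi_{s'}$, so they are equal.

A *sheet* is a compatible family of good atoms indexed by $\mathcal T$. Let $Z(\mathcal T)$ be the number of sheets and $\beta(\mathcal T)$ the total number of bad atoms. For $s_0\in\mathcal T\cap\mathcal S_1$ we claim that

$$\|\mu_{s_0}\|_0-\beta(\mathcal T)\le Z(\mathcal T)\le\|\mu_{s_0}\|_0.\tag{7}$$

The upper bound holds because a sheet is determined by its atom at $s_0$.

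For the lower bound, start from an atom at $s_0$ and take partners at all indices of classes 2 and 3. From one fixed index of class 2, take partners at the remaining indices of class 1. Stop if a bad atom is met. Each bad atom stops at most one of these constructions. In a completed construction, transitivity gives compatibility between classes 2 and 3, then 1 and 3, then 1 and 2. This proves (7).

*Averaging.* Let $\bar w>0$ be the largest of the three class averages of $\|\mu_s\|_0$, and number the classes so that it belongs to class 1. Form $\mathcal T$ from $H$ random distinct indices of each class. Let $s$ be an independent uniform index from the three classes.

There are at most $(H+1)^3$ transversal triples in $\mathcal T\cup\{s\}$. By (E), each member of a triple contributes at most $4\delta\bar w$ bad atoms in expectation. Hence (7) gives

$$\mathbb E Z(\mathcal T\cup\{s\})\ge\big(1-12(H+1)^3\delta\big)\bar w>\frac{\bar w}2\ge\frac12\,\mathbb EZ(\mathcal T).$$

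Sheets over $\mathcal T\cup\{s\}$ restrict injectively to sheets over $\mathcal T$. So, for some $\mathcal T$, some sheet extends to more than half of the indices $s$. By (G), the sheet and all its extensions come from one point $\omega$.

Subtract from every $\mu_s$ the point mass at $\pi_s\omega$ with the coefficient of the sheet. This deletes an atom for more than half of the indices and creates at most one for each other index. Compatibility is preserved. Repeating the step gives a measure $\mu$ of the stated size with $\pi_s\mu=\mu_s$ on the first three classes.

For $s$ in another class, $\pi_s\mu-\mu_s$ has at most $K'$ atoms and is annihilated by all maps of class 1. It is zero by (E). ∎

### 3.3 A local description of the formula

**Definition 8.** A *register* is an unknown measure on $\mathbb Z\times\{0,1\}^I$, for some $I\subset\{1,\dots,U\}$. A *system* consists of registers and two kinds of constraints.

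- A *link* is an equation $\mu'=\pi\mu$ between two distinct registers. Here $\pi$ is the identity, or it absorbs one bit with a delay $\gamma$, that is, $\pi(\tau,\xi)=(\tau+\gamma\xi_i,\xi_{I\setminus\{i\}})$.
- A *check* requires all atoms of a register to satisfy a condition on at most three bits.

The size of a system is the number of its registers and constraints. A solution is *pure* if every register is a unit point mass. The system is *rigid* if it has a pure solution, and every solution with at most $K$ atoms in total is a linear combination of translates in $\tau$ of that solution.

**Lemma 9 (Registers of polylogarithmic length).** *For a suitable absolute constant $C$, one can construct in polynomial time a system of size $v^{O(1)}$, with zero delays, that contains a register with $I=\emptyset$. If the formula is uniquely satisfiable, the system is rigid, and the assignment can be read from the bits of its pure solution at $\tau=0$.*

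**Proof.** *Encoding.* Take a prime $q\in[\lambda^{20},2\lambda^{20}]$ and put $H=\lambda^3$. We use polynomials over $\mathbb F_q$ in $S$ and variables $Y_i$, of degree at most $\lambda^4$ in $S$. Such a polynomial is *admissible in $Y_i$* if it can be written as

$$\sum_{0\le j<\lambda}\phi_j\,(S-Y_i)^{j\lambda^2},\tag{8}$$

where the polynomials $\phi_j$ do not involve $Y_i$. Its degree in $Y_i$ is then less than $H$. Replacing $Y_i$ by $S-Y_i$ shows that $\deg_S\phi_j<2\lambda^4$.

Let $\mathcal C$ be the space of polynomials in $S,Y_1,\dots,Y_\ell$ that are admissible in every $Y_i$. It contains the $\lambda^\ell\ge v$ independent products $\prod_i(S-Y_i)^{j_i\lambda^2}$. An element $F\in\mathcal C$ is determined by its values $F(\zeta)\in\mathbb F_q[S]$ at the points $\zeta\in\mathbb F_q^\ell$.

Choose a basis of the dual of $\mathcal C$ among the coefficients of these values. Encode an assignment by setting the first $v$ basis functionals equal to its bits and the others to zero. The satisfying assignments then correspond exactly to the $F\in\mathcal C$ that pass a list of *tests*, each of which reads $F$ at no more than three points.

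*Faces.* Now take four groups of $\ell$ variables, numbered $0$ to $3$. A *face* $\Pi$ of $\mathbb F_q^{4\ell}$ is obtained by fixing some coordinates. Let $\Omega_\Pi$ consist of the tuples $(\tau,F_0,\dots,F_3)$, where $\tau\in\mathbb Z$ and the $F_k$ are polynomials in $S$ and the free coordinates. For each free coordinate $Y_i$ of group $k$, we require that $F_k$ be admissible in $Y_i$ and that the other components not involve $Y_i$. For the whole space, this set is $\mathbb Z\times\mathcal C^4$. Restriction to a subface substitutes values and keeps $\tau$.

We verify the hypotheses of Lemma 7 on each face of dimension at least three, with one class for each free coordinate and $K'=K(4\ell q)^{4\ell}$.

For (E), take at most $K'$ tuples and expand all four components as in (8). Apply Lemma 5 to each of the $4\lambda$ coefficient positions, with $L=\lambda^2$ and $e=2$, over the field of rational functions in the other coordinates. This is allowed because $2^{\lambda^2}>qK'$. Suppose two distinct tuples agree at $Y_i=s$. In a component where they differ, the first pair of distinct coefficients is congruent modulo $(S-s)^{\lambda^2}$. So $s$ lies in an exceptional set of one of the two tuples. Each tuple has $O(\lambda^7)$ exceptional values, and the loss is $\delta=O(\lambda^{-13})$, as required.

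For (G), compatible tuples share the same $\tau$. Interpolate in the first direction from $H$ of the given facets. The result satisfies the requirements for every coordinate except possibly the first. It agrees with each given facet of the second and third directions, because it does so at $H$ values of the first coordinate. It is therefore also the interpolant in the second direction. This yields the remaining requirement and agreement with the remaining facets. Uniqueness follows from the degree bound.

*Constraints.* Introduce a measure on $\Omega_\Pi$ for each face of dimension two or one, called a plane or a line. Require each plane measure to restrict to the measures of its lines. Require also that its atoms satisfy the following at the points of the plane:

1. At a point $(\zeta,\zeta,\zeta,\zeta)$, the four components have equal values.
2. At a point $(\zeta,\zeta_1,\zeta_2,\zeta_3)$, the values of components $1,2,3$ pass every test that reads $\zeta_1,\zeta_2,\zeta_3$.

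If $F$ encodes a satisfying assignment, the restrictions of $(0,F,F,F,F)$ give a pure solution.

*Rigidity.* Take a solution with at most $K$ atoms. Apply Lemma 7 to faces of increasing dimension. Each step multiplies the largest number of atoms by at most $4\ell q$. We obtain a measure $\mu$ on $\mathbb Z\times\mathcal C^4$, with at most $K'$ atoms, that restricts to all the given measures.

Let $E$ be the set of its atoms whose four polynomials are not all equal, and suppose $E\ne\emptyset$. Evaluate at a random point $(\zeta,\zeta,\zeta,\zeta)$. The proof of (E) also applies when the components share their variables. So on average at most $2\ell\delta|E|$ atoms collide within $E$. On average at most $(\ell H/q)|E|$ of them take four equal values. Hence, for some $\zeta$, an atom of $E$ violates constraint 1 and collides with no other atom of $E$. Atoms outside $E$ satisfy that constraint and cannot cancel it. This is a contradiction.

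Next let $E$ be the set of atoms that fail a given test, and suppose $E\ne\emptyset$. For some $\zeta$, one of them is isolated within $E$ by $(\tau,F_0(\zeta))$. This contradicts constraint 2 in the same way. Thus every atom of $\mu$ is $(\tau,F,F,F,F)$, where $F$ encodes a satisfying assignment.

*Boolean form.* Give each point Boolean variables for its four values. Give each line or plane the variables of its points. Give each plane, in addition, private variables for the gates of a fan-in-two circuit that verifies membership in $\Omega_\Pi$ and constraints 1 and 2. This circuit has size $\lambda^{O(1)}$. Its operation and acceptance are expressed by checks, and the gate values are determined by the inputs.

Every variable shares a plane with $\lambda^{O(1)}$ others. Greedy colouring therefore names the variables by $\{1,\dots,\lambda^C\}$, with distinct names inside each plane. This fixes $C$.

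Each restriction is now a chain of links with zero delays, through new intermediate registers. Add one more chain that removes all bits of some plane. The new registers are determined by the plane registers, so the resulting system is rigid. ∎

### 3.4 Conversion of bits into delays

**Proof of Theorem 3.** We shorten the registers of Lemma 9 in rounds.

*One round.* Fix a colouring of $\{1,\dots,U\}$ with four colours. For a colour $k$ and $s\in\mathbb F_p$, let $\pi_{k,s}$ be the map (6) that absorbs all bits of colour $k$. Transform the system as follows.

1. Replace each register $\mu$ by $4p$ children $\mu_{k,s}$, which are meant to equal $\pi_{k,s}\mu$.
2. Impose $\pi_{k',s'}\mu_{k,s}=\pi_{k,s}\mu_{k',s'}$ for $k\ne k'$. Each such equation is written as two chains of links through new registers, ending in a common new register.
3. For each old link or check, choose a colour $k$ that avoids the bits it involves. Impose the same constraint on the children $(k,s)$, for every $s$.

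Absorptions of disjoint sets of bits commute. Hence each old solution induces a new one. The correspondence is linear, commutes with translations, and preserves purity.

Conversely, take a new solution with at most $K$ atoms. We apply Lemma 7, with $H=1$ and $K'=K$, to the children of each old register. Hypothesis (E) is Lemma 6.

For (G), compatible points agree on their common bits, so they determine one string $\xi$. Write $\psi_{k,s}(\xi)$ for the delay added by $\pi_{k,s}$. Compatibility then says that $\tau_{k,s}-\psi_{k,s}(\xi)$ does not depend on $(k,s)$, and this determines $\tau$.

We obtain measures for the old registers, with at most $K$ atoms in total. For an old link, $\pi\mu-\mu'$ is annihilated by all maps of the chosen colour, so it is zero. For an old check, the same holds for the part of $\mu$ that violates it. The chain registers are determined by the children. Thus the new solution is induced by an old one, and rigidity is preserved.

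*Iteration.* A random colouring gives four distinct colours to a fixed 4-subset with probability $3/32$. By the method of conditional expectations, we can find $O(\log U)$ colourings such that every 4-subset receives four colours in one of them. Perform one round for each.

A register created in a round misses a colour of that round, and its bits are among those of an earlier register. So every final register has at most three bits. The size grows in total by a factor $(pU)^{O(\log U)}=v^{o(1)}$.

*Polynomial form.* For each final register $\mu$ and each value $\xi$ of its bits, introduce the unknown $\sum_\tau\mu(\tau,\xi)z^\tau$. Links and checks become equations of the forms

$$w_j=w_{j'},\qquad w_j=w_{j'}+z^\gamma w_{j''},\qquad w_j=0.$$

These define $R$. The pure solution defines $w^\star$, and rigidity is S3.

Each time $\tau$ in the pure solution is a sum of at most $U$ delays, one for each absorbed bit, so $0\le\tau<Q$. A descendant of the register with $I=\emptyset$ has $\tau=0$ and supplies $w_1^\star=1$. This proves S1. Every bit of a register survives in one of its children, which gives S2. ∎

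## 4 Reduction to a SISO record

In this section the formula is assumed to be uniquely satisfiable. None of the constructions requires knowing the assignment.

### 4.1 From many channels to two polynomials

Put $\Delta=Q+6K$ and $m=b\Delta+1$. Place the channels one after another, repeating the first at the end:

$$\iota(w)=\sum_{j=1}^{b+1}z^{(j-1)\Delta}w_j,\qquad w_{b+1}:=w_1 .$$

The polynomial $g^\star=\iota(w^\star)\in\mathcal P_m$ has at most $b+1$ terms, including $1$ and $z^{m-1}$. Hence $a(z)g^\star$ lies in $\mathcal P_m$ only if the Laurent polynomial $a$ is constant.

Let $W$ be the space of all $w\in\mathcal P_Q^{\,b}$ such that $Rw=0$ and $w_1$ is constant. Let $\mathcal U\subset\mathcal P_{m+K-1}$ be spanned by the $z^i\iota(w)$ with $0\le i<K$ and $w\in W$. Let $\mathcal H$ be the space of linear functionals on $\mathcal P_{m+K-1}$ that vanish on $\mathcal U$. A rational basis of $\mathcal H$ is computable in polynomial time. For $h\in\mathcal H$, define

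$$\mathcal G=\{g\in\mathcal P_m:\ h(z^ig)=0\ \text{ for }0\le i<K\}.\tag{9}$$

This is the kernel of a $K\times m$ Hankel matrix, and it contains $g^\star$.

**Lemma 10 (Hankel embedding).** *For generic $h\in\mathcal H$, every $g\in\mathcal G$ with $\|g\|_0\le K$ is a scalar multiple of $g^\star$.*

**Proof.** Fix a set $J$ of $K$ positions. Since $g^\star\in\mathcal G$ for every $h$, the assertion for polynomials supported on $J$ is a lower bound on the rank of a submatrix. It therefore suffices to find one $h$ that satisfies it.

Let $Z_d$ be the set of $g$ supported on $J$ for which the linear map $h\mapsto(h(z^ig))_{i<K}$ has rank $d$ on $\mathcal H$. Each $Z_d$ is a semialgebraic cone. We have $Z_0\subset\mathcal U$, so $Z_0\subset\mathbb Rg^\star$ by S3. We claim that

$$\dim Z_d\le d\qquad(1\le d\le K).\tag{10}$$

Given (10), the pairs $(h,g)$ with $g\in Z_d\cap\mathcal G$ and $\|g\|_2=1$ form a set of dimension at most $(d-1)+(\dim\mathcal H-d)$. The projections of these sets cannot cover $\mathcal H$, and the lemma follows.

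The claim is clear for $d=K$, so let $1\le d<K$. If $g\in Z_d$, the first $d+1$ functionals $h\mapsto h(z^ig)$ are dependent. Thus $ag\in\mathcal U$ for some nonzero polynomial $a$ of degree at most $d$. For two elements $g,g'\in Z_d$, with multipliers $a,a'$, this gives

$$aa'(g-g')=\iota(w),\qquad Rw=0,\qquad\deg w_j<Q+2K.\tag{11}$$

The blocks of $\iota(w)$ are separated by the $b$ gaps $[(j-1)\Delta+Q+2K,\ j\Delta)$, each of length $4K$. A gap contains $\lfloor2K/d\rfloor>K/d$ disjoint windows of length $2d$. In each gap choose a window that meets $J$ as little as possible. The chosen windows depend only on $J$ and $d$, and together they contain at most $d-1$ positions of $J$.

Suppose that $g$ and $g'$ agree at these positions. Then $g-g'$ vanishes on the windows, which cut it into $b+1$ pieces. Since $\deg(aa')\le2d$, the products of the pieces with $aa'$ lie in disjoint intervals, each containing exactly one block of $\iota(w)$. By (11), the $j$th piece is $z^{(j-1)\Delta}w_j/(aa')$.

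Hence $w/(aa')$ is a vector of Laurent polynomials with at most $K$ terms, and it is annihilated by $R$. By S3, $g-g'$ is a Laurent multiple of $g^\star$, and therefore a scalar multiple.

An element of $Z_d$ is thus determined by its constant coefficient and at most $d-1$ other fixed coefficients. This proves (10). ∎

We now use the classical description of Hankel kernels [15]. For a nonzero rational $h$, there are rational polynomials $p_1,p_2$ and integers $\alpha_1,\alpha_2\ge0$ such that

$$p_1,\ zp_1,\ \dots,\ z^{\alpha_1-1}p_1,\qquad p_2,\ zp_2,\ \dots,\ z^{\alpha_2-1}p_2\tag{12}$$

is a basis of (9). They are obtained by Gaussian elimination on the Hankel matrices formed from $h$.

Since $g^\star(0)=1$, the expansion of $g^\star$ in (12) involves $p_1$ or $p_2$ itself. By trying both orders, we may assume that it involves $p_1$. Let $\mathcal G_0$ be the span of (12) with $p_1$ removed, and put $n=\dim\mathcal G_0$. Then $g^\star\notin\mathcal G_0$, and so

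$$m-K-1\le n<m,\qquad\|g\|_0>K\ \text{ for all nonzero }g\in\mathcal G_0.\tag{13}$$

Set $N=N(n)$, and note that $N\ge m+K$.

### 4.2 Design of the excitation

The record will be produced by passing one sparse sequence $c$ through the filters $p_1$ and $p_2$. We first choose its support.

**Lemma 11 (Support of the excitation).** *One can construct in randomized polynomial time a set $\Sigma\subset\mathbb Z$, with $|\Sigma|\le v^{O(1)}N/m$, that has the following property with probability at least $0.99$. For all $T\subset\{1,\dots,N\}$ and $J\subset\{0,\dots,m-1\}$ of size $K$, the set $T-J$ meets $\Sigma$.*

**Proof.** Let $\mathcal A$ be a random multiset of $O((m/K)^2\log m)=v^{O(1)}$ residues modulo $m$. By Hoeffding's inequality, as in [1], all its nontrivial normalized Fourier coefficients are smaller than $K/(2m)$ with probability at least $0.99$. For nonempty $E,J\subset\mathbb Z/m$, Parseval's identity then gives

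$$\frac{\#\{(e,j,\alpha)\in E\times J\times\mathcal A:\ e-j=\alpha\}}{|\mathcal A|}>\frac{|E||J|}m-\frac K{2m}\sqrt{|E||J|}.$$

So $E-J$ meets $\mathcal A$ whenever $|E||J|\ge K^2/4$.

For $0\le i\le N/m$, let $\xi\in\{0,1\}^U$ be the binary expansion of $i$; it fits because $U\ge\lambda^2$. Put $\psi_s(i)=\sum_k\gamma_{k,s}\xi_k$, which is less than $m$. Define

$$\Sigma=\bigcup_{0\le i\le N/m}\ \bigcup_{s\in\mathbb F_p}\big\{\sigma:\ |\sigma-im|<m,\ \ (\sigma+\psi_s(i))\bmod m\in\mathcal A\big\}.$$

Then $|\Sigma|\le2p|\mathcal A|(N/m+1)$.

Write each $t\in T$ as $im+\tau$ with $0\le\tau<m$. By Lemma 6, for some $s$ the numbers $\tau+\psi_s(i)$ take at least $K/2$ values in $[0,2m)$. They give at least $K/4$ residues. Hence $t+\psi_s(i)-j$ lies in $\mathcal A$ modulo $m$ for some $t\in T$ and $j\in J$, and then $t-j\in\Sigma$. ∎

**Lemma 12 (Genericity of the record).** *Let $c$ be a generic sequence supported on $\Sigma$. For every $T\subset\{1,\dots,N\}$ of size $m+K$, the map $g\mapsto((g*c)_t)_{t\in T}$ is injective on $\mathcal G_0$.*

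**Proof.** It suffices to find one $c$ for each $T$. The map is given by the matrix $M=(c_{t-j})_{t\in T,\,0\le j<m}$.

List $\Sigma$ as $\sigma_1,\sigma_2,\dots$, and build a matching of rows to columns greedily. At step $k$, add all pairs $(t,t-\sigma_k)$ whose row and column are both still free. Let $T_1$ and $J_1$ be the matched rows and columns. At least $K$ rows stay free, and the free rows and columns form a zero submatrix. By Lemma 11, fewer than $K$ columns stay free. By (13), the projection on the coordinates $J_1$ is injective on $\mathcal G_0$.

Each matching of $T_1$ into the columns along nonzero entries contributes a monomial in $c_{\sigma_1},c_{\sigma_2},\dots$ to a maximal minor of $M_{T_1}$. The greedy matching is the only one with the lexicographically largest monomial. Indeed, a matching that agrees with it before step $k$ can use at that step only pairs that the greedy matching takes.

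Put $c_{\sigma_k}=\Lambda^{(m+1)^{-k}}$ and let $\Lambda\to\infty$. The monomials have degree at most $m$, so the greedy one dominates. Thus $\det M_{T_1,J}/\det M_{T_1,J_1}\to0$ for all $J\ne J_1$. By Cramer's rule, $M_{T_1,J_1}^{-1}M_{T_1}$ converges to the projection on $J_1$. So $M$ is injective on $\mathcal G_0$ for large $\Lambda$. ∎

### 4.3 Proof of Theorem 2

Choose $h$, $\Sigma$ and $c$ as above. With probability at least $0.9$, the conclusions of Lemmas 10–12 hold. Define the record by

$$y_t=(p_1*c)_t,\qquad u_{t-1}=(p_2*c)_t,\qquad n_a=\alpha_1-1,\qquad n_b=\alpha_2 .$$

All its entries are rational numbers of polynomial bit size.

*Genericity.* The entries of the regressor (2) are the numbers $(g*c)_t$, where $g$ runs through the basis of $\mathcal G_0$. Lemma 12 and (13) give

$$\nu_n(X)\le m+K\le n+2K+1.$$

Since $n\ge Q$ and $K/Q\to0$, this is at most $(1+\varepsilon)n$.

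*Errors.* A unique multiple $\beta g^\star$, with $\beta\ne0$, lies in $p_1+\mathcal G_0$. Let $\theta^o$ be the coordinate vector of $p_1-\beta g^\star$ in the basis of $\mathcal G_0$. Then (1) holds with $f=\beta\,g^\star*c$, so

$$\|f\|_0\le(b+1)|\Sigma|\le v^{C'}\frac N{m+K}\tag{14}$$

for an absolute constant $C'$. Choose $A\ge C'/\varepsilon$. Since $v^A\le n<m$, condition (5) holds.

*Conclusion.* The assumed algorithm returns $\theta^o$ with probability at least $1/2$. From it we compute $\beta g^\star$, then $g^\star$ by normalizing the constant coefficient, then $w^\star$, and finally the satisfying assignment.

On an arbitrary formula, run this procedure with a polynomial time limit, and accept only if it produces a satisfying assignment. It never accepts an unsatisfiable formula, and it accepts a uniquely satisfiable one with constant probability. By the theorem of Valiant and Vazirani [21], such a procedure implies NP = RP. ∎

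**Remark 13 (Stability).** Multiplying $u_t$ and $y_t$ by $\rho^t$ preserves $\nu_n(X)$ and the error locations, and multiplies the poles by $\rho$. The vector $\theta^o$ has polynomial bit size, so a sufficiently small $\rho>0$ of polynomial bit size makes the system stable. Theorem 2 therefore remains true for stable systems.

## 5 Extension to multi-input systems

A second input, with its own number of lags, removes the slack in the genericity index.

**Theorem 14 (Hardness in general position).** *For ARX systems with two inputs, Theorem 2 holds with (5) replaced by*

$$\nu_n(X)=n\qquad\text{and}\qquad\|f\|_0\le N/n^{1-\varepsilon}.$$

**Proof.** Put $n'=m+K$ and carry out the construction of Section 4 with $N=N(n')$. Append $k=n'-n$ lags of a generic input $u'$, whose true coefficients are zero. The errors are unchanged, and (14) bounds their number by $N/(n')^{1-\varepsilon}$.

Let $T$ be a set of $n'$ times. Expand the determinant of the corresponding regressors along the new entries. The result is a linear combination of the minors $\det(u'_{t-j})_{t\in T',\,1\le j\le k}$, over the $k$-subsets $T'$ of $T$. By Lemma 12, some coefficient is nonzero.

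Order monomials lexicographically, giving priority to earlier samples of $u'$. For $T'=\{t_1<\dots<t_k\}$, the leading monomial of the minor is $\prod_iu'_{t_i-k+i-1}$, which determines $T'$. The minors are therefore linearly independent, and the determinant is generically nonzero. ∎

An algorithm for static regression would apply to these records. So Theorem 14 also settles the exponent for static robust regression in general position.

## 6 Conclusion

When only the genericity index of the regressors is controlled, the fraction of gross errors that can be corrected in polynomial time has exponent $-1$ in the number of parameters, unless NP = RP. A weighted form of the nonsmooth estimator analysed in [6] attains this exponent. Neither the shift structure of an ARX model nor a polynomially longer record improves it. Experiment design for robust identification must therefore secure more than linear independence of the regressors.

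The result concerns the worst case with exact data. The constructed records use numbers with polynomially many bits and may be badly conditioned. Two cases are not settled here: well-conditioned records, and FIR systems with a single input.
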